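# The Worst-Case Cost of Optimization Relative to Simulation for a Class of Nonlinear Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimization problems with a nonlinear state equation and simple bounds on $p$ controls are considered. The reduced objective is smooth, and Newton continuation can follow the state with control steps of length about $1/K$, so that one simulation takes $\Theta(K)$ linearizations in the worst case. The question is how many linearizations are needed to optimize to a small tolerance $\epsilon$. An algorithm may linearize at points that violate the state equation, but it has no other access to the problem.

Matching upper and lower bounds are proved for $K\ge\epsilon^{-3}$. In units of $K$, minimizing a convex reduced objective costs $\Theta(\sqrt{\log(1/\epsilon)})$ if $p\ge\log_2(1/\epsilon)$. Finding a first-order point of a nonconvex one costs deterministic algorithms $\Theta(\epsilon^{-(1-2/p)})$ for fixed $p\ge2$. It costs $\Theta(1/\epsilon)$ if $p$ is at least of order $\epsilon^{-2}\log(1/\epsilon)$. Thus the deterministic worst-case cost for nonconvex problems in this class is a bounded number of simulations if and only if $p\le2$.

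**Keywords.** nonlinear programming, optimal control, all-at-once methods, continuation, bounded retardation, oracle complexity.

**AMS subject classifications.** 49M37, 65H20, 90C30, 90C60

## 1. Introduction.

This paper concerns the amount of work needed to solve

$$
\begin{array}{rl}\text{minimize}&f(y,u)\\ \text{subject to}&C(y,u)=0,\\ &u\in\mathcal B=[-1,1]^p,\end{array}\tag{1}
$$

where $y\in\mathbb R^m$ is the state, $u$ is the control, and $C$ takes values in $\mathbb R^m$. The state equation determines a state $y(u)$ for each control, and hence a reduced objective $\hat f(u)=f(y(u),u)$. Computing $y(u)$ is called a simulation.

One can attack (1) by running a new simulation for every trial control. The SQP algorithms of Dennis, Heinkenschloss, and Vicente [8] avoid this: they ask the user only for linearized state and adjoint solves, and they pursue feasibility and optimality together. The hope behind such all-at-once methods is that a whole optimization will cost only a few simulations. In the literature on one-shot methods this property is called bounded retardation, and it is often observed numerically (see [12]). We ask when any algorithm can guarantee it.

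We study the regime in which the nonlinearity of the state equation dominates the work. Newton's method started at $y(u)$ is only known to converge to $y(v)$ when $\|u-v\|\le1/K$, with $K$ large, while the smoothness of $\hat f$ does not depend on $K$. A motivating picture is a state with a thin front whose position depends on the control, and an objective that averages over the front. We count linearizations of (1). For small $\epsilon$ and $K\ge\epsilon^{-3}$, the best possible worst-case count, divided by that of one simulation, has the following order.

| Reduced objective | Number of controls | Cost in simulations | Lower bound covers |
|---|---|---|---|
| convex | $p\ge\log_2(1/\epsilon)$ | $\sqrt{\log(1/\epsilon)}$ | randomized algorithms |
| $\mu$-strongly convex, $\mu$ small, $\mu\ge\epsilon$ | $p\ge\log_2(1/\mu)$ | $\sqrt{\log(1/\mu)}$ | randomized algorithms |
| nonconvex | $p=1,2$ | $1$ | deterministic algorithms |
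| nonconvex | fixed $p\ge3$ | $\epsilon^{-(1-2/p)}$ | deterministic algorithms |
| nonconvex | $p\gtrsim\epsilon^{-2}\log(1/\epsilon)$ | $1/\epsilon$ | randomized algorithms |

The tolerance refers to the objective value in the convex cases and to the Karush–Kuhn–Tucker (KKT) residual in the others. All upper bounds are attained by deterministic algorithms.

What governs the cost is the distance that the control travels. Continuation pays about $K$ linearizations per unit length, and we show that infeasible iterates cannot avoid this price in the worst case. We then determine how far an optimizer has to travel. The lower bounds apply to the algorithms of [8] and to every other method that uses only local information about $f$ and $C$. They rest on constructed problems with many state variables, and they are not claims about a particular differential equation.

Onwunta and Royer [16] analyze the complexity of implicitly constrained least-squares problems, with the state equation solved at each iterate. The complexity of solving nonlinear equations alone is studied by Polyak and Tremba [17] and by Yudin and Gasnikov [19]. Gupta, Balakrishnan, and Ramdas [13] bound the path length of gradient descent, and they find a square-root-logarithmic dependence on the condition number for quadratics. Movement is also the cost in convex body chasing [3], [11], where the convex sets are supplied by an adversary. The number of evaluations needed to find a stationary point in fixed dimension has been studied by Vavasis [18], Bubeck and Mikulincer [4], and Hollender and Zampetakis [14]. We use ideas from several of these papers and credit them where they occur.

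For controls we use the discrete $L^2$ inner product $\langle u,v\rangle=p^{-1}\sum_iu_iv_i$ and its norm $\|\cdot\|$, so that $\|u\|\le1$ on $\mathcal B$. Gradients with respect to $u$ refer to this inner product. The projection onto $\mathcal B$ is $P$. We write $|\cdot|$ for the maximum norm and its induced matrix norm, and $|\cdot|_2$ for the Euclidean norm. Constants in $O(\cdot)$ are absolute, and those in $O_p(\cdot)$ depend only on $p$.

Section 2 defines the class of problems, and Section 3 gives the algorithms. Section 4 reduces the lower bounds to a question about $\hat f$ alone, which is answered in Section 5. The main theorems follow in Section 6, and Section 7 lists what remains open.

## 2. Structure of the minimization problem and general assumptions.

At any point $(y,u)$, one adjoint solve gives the linear form $f_u-f_yC_y^{-1}C_u$. Let $g(y,u)$ be the vector that represents it. This is the reduced gradient $W^T\nabla f$ of [8], and $g(y(u),u)=\nabla\hat f(u)$.

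Fix $K\ge1$. The class consists of all problems (1), with any $m$, that satisfy the following assumptions.

**A.1** The functions $f$ and $C$ are continuously differentiable on $\mathbb R^m\times\mathcal B$, and $C_y$ is nonsingular there. The state equation has exactly one solution $y(u)$ for each $u\in\mathcal B$.

**A.2** $|y(u)-y(v)|\le K\|u-v\|$ for all $u,v\in\mathcal B$.

**A.3** If $|y-y(u)|\le1$ and $|z-y(u)|\le1$, then
$$|C_y(y,u)^{-1}(C_y(z,u)-C_y(y,u))|\le|z-y|.$$

**A.4** If $|y-y(u)|\le1$, then
$$|f(y,u)-\hat f(u)|+\|g(y,u)-\nabla\hat f(u)\|\le K|y-y(u)|.$$

**A.5** $\|\nabla\hat f(u)\|\le1$ and $\|\nabla\hat f(u)-\nabla\hat f(v)\|\le\|u-v\|$ for all $u,v\in\mathcal B$.

Assumption A.3 is the affine covariant condition for Newton's method [9], with the state scaled so that its constant is one. The quantitative conditions are imposed only near the feasible set.

An algorithm is given the dimensions, the parameters of the class, the tolerance, and $y(0)$. It then selects points of $\mathbb R^m\times\mathcal B$ one at a time and obtains a *linearization* at each, that is, $f$, $C$, and their first derivatives. All other work is free. A randomized algorithm must succeed with probability at least $2/3$ on each problem. Our lower bounds remain valid if a linearization includes all derivatives that exist.

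We consider three tasks.

*Simulation.* Given $u\in\mathcal B$, return $y$ with $|y-y(u)|\le1$.

*The convex task.* Given that $\hat f-\frac\mu2\|\cdot\|^2$ is convex, where $0\le\mu\le\frac12$, return $u\in\mathcal B$ with $\hat f(u)-\min_{\mathcal B}\hat f\le\epsilon$.

*The KKT task.* Return $u\in\mathcal B$ with $\chi(u)\le\epsilon$, where

$$
\chi(u)=\|D(u)\nabla\hat f(u)\|,\qquad D(u)_{ii}=\begin{cases}1-u_i&\text{if }(\nabla\hat f(u))_i<0,\\ 1+u_i&\text{otherwise.}\end{cases}
$$

The diagonal matrix $D(u)$ is the Coleman–Li scaling used in [8], and $\chi$ vanishes exactly at the KKT points. Throughout, $0<\epsilon\le\frac12$.

## 3. Outline of the algorithms.

### 3.1. Following the state.

The state is updated by Newton steps $y\leftarrow y-C_y(y,u)^{-1}C(y,u)$, which are the undamped quasi-normal steps of [8]. The control can therefore be moved at a cost proportional to distance.

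LEMMA 3.1. *Let $0<\tau\le\frac12$. Suppose that $n$ controls are chosen successively and that the polygonal path from $0$ through them has length $\ell$. Then $\hat f$ and $\nabla\hat f$ can be evaluated to accuracy $\tau$ at each control, before the next is chosen, with a total of at most*
$$2K\ell+O\big(n\log\log(4K/\tau)\big)$$
*linearizations.*

*Proof.* By A.3 and Taylor's formula, a Newton step replaces an error $e=|y-y(u)|\le1$ by an error of at most $e^2/2$. Cut each segment of the path into pieces of length at most $1/(2K)$. If the error is at most $\frac12$ at the start of a piece, it is at most $1$ at its end by A.2, and one Newton step restores the bound $\frac12$. This takes at most $2K\ell+n$ steps in all. At a chosen control, $j$ further steps reduce the error to at most $2\cdot4^{-2^j}$. Now apply A.4. □

### 3.2. Convex reduced objectives.

We use an accelerated gradient method of the type in [2], whose iterates stay in $\mathcal B$. The parameters provide extra damping. In the analyses of Chambolle and Dossal [7] and of Attouch and Peypouquet [1], such damping bounds a weighted sum of squared step lengths. We adapt that idea below.

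ALGORITHM 3.1 (CONVEX TASK).

1. Set $e=\max\{\epsilon,\mu^3\}$, $n=\lceil6/\sqrt e\rceil$, $\tau=\epsilon^2/100$, and $u_0=z_0=0$. Compute all gradients to accuracy $\tau$.
2. For $k=0,\dots,n-1$, set $t_k=(k+5)/4$, $\theta_k=1/t_k$, and $w_k=(1-\theta_k)u_k+\theta_kz_k$. With $g_k$ the computed gradient at $w_k$, set
$$z_{k+1}=P(z_k-t_kg_k),\qquad u_{k+1}=(1-\theta_k)u_k+\theta_kz_{k+1}.$$
3. If $e=\epsilon$, return $u_n$. Otherwise take $\lceil\mu^{-1}\log(2/\epsilon)\rceil$ steps $u\leftarrow P(u-g)$ from $u_n$, with $g$ the computed gradient at $u$, and return the last point.

LEMMA 3.2. *Algorithm 3.1 solves the convex task with $O(\epsilon^{-1/2})$ evaluations along a path of length $O(\sqrt{\log(1/\bar\epsilon)})$, where $\bar\epsilon=\max\{\epsilon,\mu\}$.*

*Proof.* For $v\in\mathcal B$, the projection inequality gives
$$2t_k\langle g_k,z_{k+1}-v\rangle\le\|z_k-v\|^2-\|z_{k+1}-v\|^2-\|z_{k+1}-z_k\|^2.$$
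Since $u_{k+1}-w_k=\theta_k(z_{k+1}-z_k)$, smoothness and convexity give
$$\hat f(u_{k+1})\le(1-\theta_k)\hat f(u_k)+\theta_k\hat f(v)+\theta_k\langle\nabla\hat f(w_k),z_{k+1}-v\rangle+\tfrac12\theta_k^2\|z_{k+1}-z_k\|^2.$$
The diameter of $\mathcal B$ is $2$, so

$$
t_k^2\big[\hat f(u_{k+1})-(1-\theta_k)\hat f(u_k)-\theta_k\hat f(v)\big]\le\tfrac12\|z_k-v\|^2-\tfrac12\|z_{k+1}-v\|^2+2\tau t_k.\tag{2}
$$

All sums below run over $0\le k<n$. The parameters satisfy $2\tau\sum t_k\le\frac12$ and $t_k^2-t_{k-1}^2\le t_k/2$, where $t_{-1}=1$.

Let $u_*$ be a minimizer and put $h_k=\hat f(u_k)-\hat f(u_*)$. Then $h_0\le1$. Summing (2) with $v=u_*$ yields

$$
t_{n-1}^2h_n+\tfrac12\sum t_kh_k\le h_0+\tfrac12\|u_*\|^2+\tfrac12\le2.\tag{3}
$$

Hence $h_n\le32/(n+4)^2\le e$.

Next put $a_k=\|z_k-u_k\|$ and $b_k=\|z_{k+1}-u_k\|$. We have $a_0=0$ and $a_{k+1}=(1-\theta_k)b_k$. Summing (2) with $v=u_k$, then summing by parts and using (3), we find
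$$\sum\theta_kb_k^2\le\sum(b_k^2-a_k^2)\le2\sum t_k^2(h_k-h_{k+1})+1\le2h_0+\sum t_kh_k+1\le7.$$
Moreover $w_0=u_0$, $\|u_{k+1}-u_k\|=\theta_kb_k$, and $\|w_{k+1}-u_{k+1}\|\le\theta_kb_k$. The path $w_0,\dots,w_{n-1},u_n$ thus has length at most
$$3\sum\theta_kb_k\le3\Big(7\sum\theta_k\Big)^{1/2}=O(\sqrt{\log n}).$$
This has the required order because $e\ge\bar\epsilon^3$.

Finally, suppose that $\epsilon<\mu^3$, and let $r_j$ be the distance to $u_*$ after $j$ of the steps in Step 3. Strong convexity gives $r_0\le\sqrt2\,\mu$. The map $u\mapsto u-\nabla\hat f(u)$ has Lipschitz constant $1-\mu$, so $r_j\le(1-\mu)^jr_0+\tau/\mu$. The last $r_j$ is at most $\epsilon$, which suffices by A.5. These steps have total length at most $2\sum_jr_j=O(1)$, and their number is $O(\epsilon^{-1/3}\log(2/\epsilon))=O(\epsilon^{-1/2})$. □

### 3.3. Nonconvex reduced objectives.

In this subsection let $e=\epsilon/5$, and compute values and gradients to accuracy $\tau=e^2/32$. A *descent step* at $u$ is $s=P(u-g)-u$, where $g$ is the computed gradient. We call it *short* if $\|s\|\le e$.

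LEMMA 3.3. *If $s$ is short, then $\chi(u+s)\le\epsilon$. Otherwise*

$$
\hat f(u+ts)\le\hat f(u)-t\|s\|^2/4,\qquad0\le t\le1.\tag{4}
$$

*In particular, descent steps from $0$ solve the KKT task with $O(\epsilon^{-2})$ evaluations along a path of length $O(1/\epsilon)$.*

*Proof.* The vector $-(g+s)$ is normal to $\mathcal B$ at $u+s$. Checking each coordinate therefore gives
$$\chi(u+s)\le2\|\nabla\hat f(u+s)-g-s\|\le2(2\|s\|+\tau),$$
which proves the first claim. Inequality (4) follows from A.5, $\langle g,s\rangle\le-\|s\|^2$, and $\|s\|\ge4\tau$. The total decrease from $0$ is at most $1$, so the steps that are not short satisfy $\sum\|s\|^2\le4$ and $\sum\|s\|\le4/e$. □

For fixed $p$ the path can be shortened by trapping the descent in shrinking boxes. Trapping by separators goes back to Llewellyn, Tovey, and Trick [15], and it is used for smooth functions in [4], [14]. Following a grid search by descent is an idea of Vavasis [18]. We combine the two and choose the grid so that the two kinds of travel have equal length.

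ALGORITHM 3.2 (KKT TASK).

1. Set $Q=\mathcal B$ and $x=0$.
2. Let $r$ be the length of the longest coordinate interval of $Q$. If $r\le e$, take one descent step from $x$ and return its endpoint.
3. Set $\delta=(er^{p-1})^{1/p}$. Let $H$ be the cross-section of $Q$ that bisects a longest interval. Place on $H$ a product grid with spacing at most $\delta$ that includes the endpoints in each coordinate. Among $x$ and the grid points, let $z$ have the least computed value.
4. Take descent steps from $z$ until their squared lengths add up to more than $\delta^2$. If a step is short, return its endpoint.
5. Let $x$ be the point reached, replace $Q$ by the half that contains $x$, and go to 2.

LEMMA 3.4. *Algorithm 3.2 solves the KKT task with $O_p(\epsilon^{-2})$ evaluations along a path of length $O_p(1+\epsilon^{-(1-2/p)})$.*

*Proof.* Let $\Gamma$ be the boundary of $Q$ relative to $\mathcal B$. We claim that

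$$
\hat f(x)+2\tau<\min_\Gamma\hat f\tag{5}
$$

at every visit to Step 2. Initially $\Gamma$ is empty.

Assume (5) and $r>e$, so that $e\le\delta\le r$. Round a minimizer of $\hat f$ on $H$ to the grid. Only coordinates interior to their intervals change, and the corresponding partial derivatives vanish. By A.5 the value increases by at most $\delta^2/8$. Hence
$$\hat f(z)\le\min\{\hat f(x),\ \min_H\hat f+\delta^2/8\}+2\tau.$$
By (4) and (5), the descent path from $z$ does not meet $\Gamma$, and so it stays in $Q$. If Step 5 is reached, the value has dropped by more than $\delta^2/4\ge\delta^2/8+4\tau$. The new value is then below both the old value and $\min_H\hat f-2\tau$. This preserves (5).

When $r\le e$, a step that is not short would stay in $Q$ by the same argument, although $Q$ has diameter at most $e$. So the step is short. By Lemma 3.3, every returned point solves the task.

The grid needs at most $(3r/\delta)^{p-1}$ points. Visiting them row by row takes length at most
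$$\delta(3r/\delta)^{p-1}=3^{p-1}\delta^2/e.$$
The descent steps before the last have total length at most $\delta^2/e$, and all remaining moves of the pass have length $O(r)$. One pass therefore has length
$$O_p(r+\delta^2/e)=O_p\big(r+r(r/e)^{1-2/p}\big)$$
and uses $O_p((r/e)^2)$ evaluations. Since $r$ is halved every $p$ passes, summation completes the proof. □

## 4. Reduction to the control space.

We now show that arbitrary infeasible iterates are subject to the same charge for distance. The comparison is with a *ball algorithm* of radius $\rho$, a notion related to the ball oracles of [6]. Such an algorithm is shown $\hat f$ on $\{u\in\mathcal B:\|u\|<\rho\}$. It may then make calls, each of which shows it $\hat f$ on the part of $\mathcal B$ in an open ball of radius $\rho$ with a chosen center in $\mathcal B$.

LEMMA 4.1. *Let $\rho>0$. Suppose that an algorithm solves the convex task, or the KKT task, with at most $N$ linearizations. Then a ball algorithm of radius $\rho$ solves the same task, for every admissible $\hat f$, with at most $16N/(K\rho)$ calls. It is deterministic if the given algorithm is, and otherwise it succeeds with probability at least $3/5$.*

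*Proof.* We first build a problem with a prescribed reduced objective $\hat f$. Put $J=\lceil K\rceil$, and let $Z\subset\mathcal B$ be a finite set that comes within $1/K$ of every control. Choose a smooth function $\beta$ that equals $4$ on $[0,1]$, vanishes on $[6,\infty)$, and satisfies $|\beta'|\le1$. Given *keys* $\xi_{j,z}\in\{-1,1\}^\nu$, define
$$Y_j(u)=\big(\beta(K\|u-z\|)\,\xi_{j,z}\big)_{z\in Z},\qquad j=1,\dots,J.$$
Let $\omega$ be smooth, with $\omega(w)=1$ for $|w|\le2$ and $\omega(w)=0$ for $|w|\ge3$. For $y=(y_1,\dots,y_J)$, put $a_0=1$ and $a_j=\prod_{i\le j}\omega(y_i-Y_i(u))$, and set

$$
C_j(y,u)=y_j-a_{j-1}Y_j(u),\qquad f(y,u)=a_J\,\hat f(u).\tag{6}
$$

The matrix $C_y$ is unit lower triangular, and the unique state is $y(u)=(Y_j(u))_j$. Thus A.1 and A.2 hold. Where $|y-y(u)|<2$, we have $C=y-y(u)$ and $f=\hat f(u)$, so A.3 and A.4 hold as well.

We run the algorithm on (6), fixing keys only when they are needed. Let $(y^t,u^t)$ be its $t$-th query. Add a query $0$ with $u^0=0$ and level $l_0=J+1$, and define
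$$l_t=\min\big\{J+1,\ 1+\max\{l_s:\ s<t,\ \|u^s-u^t\|\le7/K\}\big\},$$
where an empty maximum is $0$. At query $t$ we fix all remaining keys $\xi_{j,z}$ with $j\le l_t$ and $\|z-u^t\|\le6/K$. Query $0$ determines $y(0)$. A query is *open* if its level is $J+1$.

Suppose that query $t$ is not open, and take $z\in Z$ within $1/K$ of $u^t$. The key $\xi_{l_t,z}$ has not been fixed earlier, since otherwise an earlier query within $7/K$ of $u^t$ would have level at least $l_t$. If the algorithm is deterministic, choose this key so that one of its entries has a nonpositive product with the corresponding entry of $y^t$. Then

$$
|y^t_{l_t}-Y_{l_t}(u^t)|\ge4.\tag{7}
$$

Consequently $a_j=0$ near the query for all $j\ge l_t$. There $f=0$ and $C_j=y_j$ for $j>l_t$, while the other components of $C$ involve only fixed keys. The query can be answered without any knowledge of $\hat f$.

If the algorithm is randomized, draw the keys uniformly and give the same answers. At each query that is not open, (7) fails with conditional probability at most $2^{-\nu}$. For large $\nu$, all answers are therefore correct with probability at least $14/15$.

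An open query can be answered from the fixed keys and from $\hat f$ near $u^t$. If $u^t$ lies in none of the balls shown so far, we make a call centered at $u^t$. This defines the ball algorithm, and it remains to count its calls.

Join each $u^t$ to an earlier control that attains the maximum in the definition of $l_t$, if there is one. This gives a forest with edges of length at most $7/K$. Every root other than query $0$ has level $1$, and levels increase by at most one along an edge. A tree that contains an open query but not query $0$ thus has more than $K$ vertices. Join each such tree to $0$ by a segment, which has length at most $1$. All open queries now lie in a connected union of segments that contains $0$ and has length at most $8N/K$.

The centers of the calls, together with $0$, are at mutual distances of at least $\rho$. If there is any call, the connected set has length at least $\rho/2$ inside each of the disjoint balls of radius $\rho/2$ about these points. The bound follows. □

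The same construction gives the cost of a simulation.

PROPOSITION 4.1. *A simulation can always be done with at most $2K+1$ linearizations. Every algorithm, deterministic or randomized, needs at least $K/8-1$ in the worst case.*

*Proof.* The upper bound is the continuation in the proof of Lemma 3.1. For the lower bound use (6) with $u=(1,\dots,1)$, and regard the output as query $N+1$. By (7), the output is wrong unless this query is open, apart from an event of arbitrarily small probability in the randomized case. If it is open, then $1=\|u\|\le8(N+1)/K$. □

## 5. Lower bounds in the control space.

### 5.1. Many controls.

Given $d\le p$, choose disjoint index sets $I_1,\dots,I_d$ of size $q=\lfloor p/d\rfloor\ge p/(2d)$. Let $x_i(u)$ be the average of $u$ over $I_i$. Then
$$|x(u)-x(v)|_2\le\sqrt{p/q}\,\|u-v\|\le\sqrt{2d}\,\|u-v\|.$$
We use the radius $\rho=1/(8\sqrt{2d})$. Within a ball, each $x_i$ differs from its value at the center by less than $1/8$.

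The first example is a smooth version of the hypercube construction from convex body chasing [3], [11]. The counting argument is the familiar one for guessing a bit string from its correct prefixes [10].

LEMMA 5.1. *Let $20\le d\le p$ and $\max\{\epsilon,\mu\}\le2^{-4d-5}$. A ball algorithm of radius $\rho$ that solves the convex task with probability $3/5$ needs at least $d/5$ calls.*

*Proof.* For $\sigma\in\{-1,1\}^d$, let
$$h(x)=\max_i\,8^{-i}\big(\tfrac12-\sigma_ix_i\big).$$
Obtain $\tilde h$ by convolving in each coordinate with a smooth probability density $k$ supported in $[-\frac18,\frac18]$, chosen with $\int|k'|\le32$. The gradient of $h$ has $\ell_1$ norm at most $1/8$. Hence each row of $\nabla^2\tilde h$ has $\ell_1$ norm at most $4$, and
$$\hat f(u)=\frac{\tilde h(x(u))}{16d}+\frac\mu2\|u\|^2$$
is admissible for the convex task.

We have $\tilde h(\sigma)\le-\frac38\,8^{-d}$, whereas $\tilde h(x)\ge\frac38\,8^{-d}$ if $\sigma_ix_i\le0$ for some $i$. In the latter case the objective error is at least $3\cdot8^{-d}/(64d)-\mu/2>\epsilon$. A correct output must therefore satisfy $\sigma_ix_i>0$ for all $i$.

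Let $i$ be the first index with $\sigma_ix_i\le0$ at the center of a ball. At every argument of $h$ that contributes to $\hat f$ on this ball, the $i$-th term of the maximum is at least $8^{-i}/4$. Each later term is at most $\frac{13}8\,8^{-i-1}<8^{-i}/4$. So the answer depends only on $\sigma_1,\dots,\sigma_i$, and we disclose these signs. If there is no such index, we disclose all signs.

Draw $\sigma$ uniformly. Each undisclosed sign ends the disclosure with conditional probability at least $1/2$, so one ball discloses at most two new signs in expectation. Treat the initial ball and the output as additional calls. By Markov's inequality, an algorithm with $n$ calls succeeds with probability at most $2(n+2)/d$. Thus $n\ge0.3d-2\ge d/5$. □

The next example adapts the chain function of Carmon, Duchi, Hinder, and Sidford [5] to the box.

LEMMA 5.2. *There are absolute constants $c,\kappa>0$ with the following property. Let $\epsilon$ be sufficiently small, $p\ge\kappa\epsilon^{-2}\log(1/\epsilon)$, and $d=\lfloor c^2/(16\epsilon^2)\rfloor$. A ball algorithm of radius $\rho$ that solves the KKT task with probability $3/5$ needs at least $d-1$ calls.*

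*Proof.* Draw independent uniform signs $\sigma_1,\dots,\sigma_p$. Now let $x_i=q^{-1}\sum_{j\in I_i}\sigma_ju_j$, which obeys the same Lipschitz estimate as before, and put $x_0=1$. Take a smooth nondecreasing $\Psi$ that vanishes up to $\frac14$ and equals $1$ from $\frac12$ on. Set
$$\hat f(u)=-\frac{cq}p\sum_{i=1}^d\Psi(x_{i-1})(1+x_i).$$
For $j\in I_i$,
$$(\nabla\hat f)_j=-c\sigma_j\big[\Psi(x_{i-1})+\Psi'(x_i)(1+x_{i+1})\big],$$
with the second term omitted if $i=d$. Thus A.5 holds for a small absolute $c$.

Suppose that $x_d<\frac12$, and let $i$ be the first index with $x_i<\frac12$. On $I_i$ we have $|(\nabla\hat f)_j|\ge c$ and $D_{jj}=1-\sigma_ju_j$, and the latter numbers have average above $\frac12$. Hence $\chi^2\ge c^2/(8d)>\epsilon^2$.

Consider an algorithm with at most $d-2$ calls. Number the origin, the centers, and the output by $k=1,2,\dots$, so that $k\le d$. Answer for the $k$-th ball with the sum truncated to $i\le k$. The $k$-th point is then independent of the signs in $I_k,\dots,I_d$.

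By Hoeffding's inequality, with probability at least $1-d^2\exp(-q/128)$, the $k$-th point has $x_i\le\frac18$ for every $k$ and every $i\ge k$. This probability exceeds $0.9$ if $\kappa$ is large. On that event the omitted terms vanish on the corresponding balls, so all answers are correct, and the output has $x_d\le\frac18$. □

### 5.2. A fixed number of controls.

Let $p\ge3$. We hide the KKT points at the end of a long valley, as Vavasis [18] does in the plane. Two restrictions make this delicate. The valley must be short enough for its floor to have a useful slope. It must also climb steadily through the surrounding landscape, so that no stationary points form on its rim. The next lemma provides a route that meets both requirements.

LEMMA 5.3. *There are $c,M_0>0$, depending only on $p$, such that the following holds for every multiple $M\ge M_0$ of $16$. Suppose that at most $cM^{p-1}$ vertices of $\{0,\dots,M-1\}^p$ are probed, one at a time. One can maintain a self-avoiding lattice path from the origin, extending it after each probe without knowing the later probes, so that*

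(i) *no extension uses a vertex probed before the current probe;*

(ii) *after each extension, the last vertex of the path, called its head, has never been probed;*

(iii) *the last coordinate is nondecreasing along the path and takes no value more than $5pM^{p-2}$ times.*

*Proof.* Write a vertex as $(i,j,w,h)$, where $w$ has $p-3$ coordinates. A *layer* has fixed $h$, and a *plane* has fixed $(w,h)$. In a plane, a row has fixed $j$ and a column has fixed $i$. A vertex is *used* if it has been probed or lies on the path. The *route* from $(i,j,w,h)$ to $(i,j,w',h)$ corrects the coordinates of $w$ in order. It is a single vertex if $p=3$.

Put $\alpha=10^{-4}/p$. A layer is *light* if it has at most $\alpha M^{p-2}$ used vertices. A plane is *good* if it has at most $M/100$ used vertices and at most $1\%$ of the routes starting in it contain a used vertex. Any vertex lies on at most a fraction $p/M^{p-2}$ of the routes of its layer. By Markov's inequality, at least $98\%$ of the planes of a light layer are good.

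We work in phases of $M/16$ probes. Each phase takes place in one plane and ends with a transfer to another. At the start of a phase the head has $i<M/4$ and $j<M/2$. Just before the transfer that led there, its layer was light, its plane was good, and its row was unused. These conditions hold for the first phase, which starts in the empty lattice. In every second phase we reverse the direction of $i$.

Call a row or column of the current plane *blocked* if it contains a vertex that was used before that transfer or has been probed since, the current probe included. There are at most $M/100+M/16$ blocked rows, and the same bound holds for columns.

After each probe, move the head along its row to the next unblocked column with larger $i$. Then move it along that column to the next unblocked row with larger $j$. The part of the row beyond the head was unused before the probe, and this property is restored by the move. Hence the path remains self-avoiding, and (i) and (ii) hold. Over the whole phase, $i$ and $j$ each increase by at most $M/100+M/8<M/4$.

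At the end of the phase let $h'$ be the lowest light layer. Layers never regain lightness, so $h'\ge h$. Consider the triples $(i',j',w')$ with $i'\ge3M/4$, with $j'<M/2$, and with column $i'$ unblocked. They form a fraction greater than $0.08$ of all triples. Discard a triple in any of the following cases.

- The route from $(i',j',w,h)$ to $(i',j',w',h)$ contains a used vertex. This removes a fraction of at most $0.01+O_p(1/M)$, since only $O_p(M)$ vertices have become used since the plane was good.
- The line with fixed $(i',j',w')$ contains a used vertex. This removes at most $0.01$, provided that at most $\alpha M^{p-1}$ vertices are used.
- The plane $(w',h')$ is not good, or its row $j'$ contains a used vertex. This removes at most $0.03$.

For large $M$ a triple remains. Move along the current row to column $i'$, along that column to row $j'$, along the route to $w'$, and up to layer $h'$. All new vertices were unused. The new plane differs from the old one, which by now has too many used vertices to be good. The transfer meets the new plane only at its last vertex, so the next phase can begin.

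A phase and its transfer use at most $(p+1)M$ new vertices, and there are at most $16cM^{p-2}+1$ phases. For small $c$ and large $M$, the total is at most $\alpha M^{p-1}$. This justifies the proviso above and shows that a light layer always exists.

Finally, a layer was light just before the transfer that began its last phase. It therefore contains at most $\alpha M^{p-2}+2(p+1)M\le5pM^{p-2}$ path vertices. A layer without a phase contains at most one. □

We next turn such a path into an objective. Use the coordinates $x=4Mu\in[-4M,4M]^p$, and write $x=(x',x_p)$.

LEMMA 5.4. *For $M$ sufficiently large, one can assign to every self-avoiding path from the origin of $\{0,\dots,M-1\}^p$ with property* (iii) *a function $\hat f$ satisfying A.5, with the following two properties. Here $c'>0$ depends only on $p$.*

(a) *$\chi(u)\ge c'M^{-p}$ whenever $x$ is at Euclidean distance more than $5$ from the head.*

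(b) *Extending the path does not change $\hat f$ at points whose distance from the old head and from all new vertices exceeds $5$.*

*Proof.* Let the vertices be $v_0=0,\dots,v_L$. Add a vertical stalk $v_k=k\mathbf e_p$ for $-5M\le k<0$, where $\mathbf e_p$ is the last coordinate vector. Put
$$\vartheta=\frac1{500pM^{p-2}},\qquad\eta=\frac\vartheta M.$$
Raise each vertex by $\vartheta$ times the number of earlier vertices in its layer. By (iii), no vertex rises by more than $1/100$. Interpolate linearly in the index $s$, and convolve with a fixed smooth even density supported in $[-\frac1{100},\frac1{100}]$. This gives a curve $\gamma$ on $[-5M+\frac12,L-\frac12]$ with uniformly bounded derivatives of each order, and
$$|\gamma'|_2\le1.01,\qquad\gamma_p'\ge\vartheta,\qquad|\gamma(s)-\gamma(t)|_2\ge\tfrac14\min\{|s-t|,1\}.$$
To check the last estimate for $|s-t|\le\frac12$, note that only two consecutive edges contribute, so $\gamma'$ has a component of at least $0.69$ along a fixed unit vector. For $|s-t|\ge\frac12$, the original lattice curve has distance at least $0.35$, and each point has moved by at most $0.03$.

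These estimates give a tubular neighborhood of radius $2r$, with $r\in(0,0.1)$ independent of $M$ and of the path. Its points have unique representations $x=\gamma(s)+n$ with $n\perp\gamma'(s)$, and $s$ and $n$ have uniformly bounded first and second derivatives. Moreover,
$$\nabla s=\frac{\gamma'}{|\gamma'|_2^2-n\cdot\gamma''},\qquad\nabla|n|_2^2=2n.$$
Here gradients in $x$ are Euclidean. By decreasing $r$ we may assume that $\frac12\le\nabla s\cdot\gamma'\le2$.

Choose a smooth $\zeta$ with values in $[0,1]$ that vanishes up to $1$ and equals $1$ from $2$ on. On the cube, define
$$\phi=\zeta(L-s)\big(1-|n|_2^2/r^2\big)_+^3$$
inside the tube and $\phi=0$ elsewhere. Set
$$F_0=\frac{x_p}M+\frac\eta4\sqrt{1+|x'|_2^2},\qquad G=-7-\eta s,\qquad F=(1-\phi)F_0+\phi G.$$
For large $M$ we have $|F_0|\le5$ and $|\eta s|\le1$, so $1\le F_0-G\le13$. Hence $F$ has first and second derivatives bounded by a constant $\kappa$ that depends only on $p$. The function
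$$\hat f(u)=\frac{F(4Mu)}{16p\kappa M^2}$$
satisfies A.5. An extension changes $\gamma$ and the cutoff only for $s\ge L-3$, which proves (b).

For (a), it suffices to show that $|D\nabla F|_2\ge\eta r/80$ away from the head, since $\eta/M$ is of order $M^{-p}$. Away from the head, $\zeta=1$ in the tube, and
$$\nabla F=(1-\phi)\nabla F_0-\eta\phi\nabla s-(F_0-G)\nabla\phi.$$
The vector $\nabla\phi$ is orthogonal to $\gamma'$, and direct differentiation gives
$$|\nabla\phi|_2\ge\min\{\phi,1-\phi\},\qquad|\nabla F_0|_2\le2/M,\qquad\nabla F_0\cdot\gamma'\ge\eta/2.$$
Outside the tube, $\partial_pF=1/M$. Inside it, for $M\ge80$, there are three cases.

- If $\phi\le1/20$, then $\nabla F\cdot\gamma'\ge\frac{19}{40}\eta-\frac1{10}\eta\ge\eta/3$.
- If $\phi>1/20$ and $1-\phi\ge\eta$, the component of $\nabla F$ orthogonal to $\gamma'$ has norm at least $(1-\phi)(\frac1{20}-\frac2M)\ge\eta/40$.
- If $1-\phi<\eta$, then $\nabla F\cdot\gamma'\le3\eta/M-\eta/4\le-\eta/5$.

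Thus $|\nabla F|_2\ge\eta/40$. This settles the region $|x|\le2M$, where every $D_{ii}\ge\frac12$.

In the region $|x|>2M$, the only part of the tube present is the stalk. There $\nabla_{x'}F$ is a nonnegative multiple of $x'$, so its nonzero components have weights $D_{ii}\ge1$. If $|x'|_2\ge r$, its norm is at least $\eta r/8$. If $|x'|_2<r$ and $x_p>2M$, then $\partial_pF=1/M$ and $D_{pp}\ge1$.

The remaining points have $|x'|_2<r$ and $x_p<-2M$. If $1-\phi<\eta$, then $\partial_pF\le-\eta/5$ and $D_{pp}\ge1$. Otherwise use
$$|\nabla_{x'}F|_2\ge|\nabla\phi|_2+(1-\phi)\eta|x'|_2/8.$$
For $\phi\ge\frac12$ the first term is at least $\eta$. For $\phi<\frac12$ we have $|x'|_2\ge0.4r$, so the second term is at least $\eta r/40$. □

LEMMA 5.5. *Let $p\ge3$, and let $M$ be a sufficiently large multiple of $16$ with $c'M^{-p}>\epsilon$. A deterministic ball algorithm of radius $1/M$ needs at least $c''M^{p-1}$ calls for the KKT task, where $c''>0$ depends only on $p$.*

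*Proof.* In the coordinates $x$, a ball has Euclidean radius $4\sqrt p$. Before showing a ball, probe all lattice vertices within $4\sqrt p+5$ of its center and extend the path by Lemma 5.3. Then answer with the function of Lemma 5.4. This takes $O_p(1)$ probes.

By (i) and (ii), the current head and all later vertices are farther than $5$ from every point of the ball. By (b), the answer remains correct for the final function.

Treat the output in the same way. If the number of calls is below a small multiple of $M^{p-1}$, the probe limit of Lemma 5.3 is respected. Then (a) shows that the output has $\chi>\epsilon$. □

## 6. Complexity theory.

We can now state the main results. In each theorem the problems satisfy A.1–A.5, and lower bounds refer to the worst case over that class. By Proposition 4.1, division by $K$ converts the bounds into numbers of simulations, up to constant factors, when $K$ is large.

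THEOREM 6.1. *There are absolute constants $\kappa_1,\kappa_2,\epsilon_0>0$ such that the following holds for the convex task when $\bar\epsilon=\max\{\epsilon,\mu\}\le\epsilon_0$.*

1. *If $K\ge1/\epsilon$, Algorithm 3.1 with continuation uses at most $\kappa_2K\sqrt{\log(1/\bar\epsilon)}$ linearizations, for every $p$.*
2. *If $p\ge\log_2(1/\bar\epsilon)$, every algorithm, deterministic or randomized, needs at least $\kappa_1K\sqrt{\log(1/\bar\epsilon)}$ linearizations.*

*Proof.* Combine Lemmas 3.1 and 3.2. The term $\epsilon^{-1/2}\log\log(4K/\tau)$ is $O(K)$ when $K\ge1/\epsilon$, which proves the first part.

For the second, take $d=\lfloor(\log_2(1/\bar\epsilon)-5)/4\rfloor$, which lies between $20$ and $p$ if $\epsilon_0$ is small. Lemmas 4.1 and 5.1 give
$$N\ge\frac K{16}\cdot\frac1{8\sqrt{2d}}\cdot\frac d5\ge\frac{K\sqrt d}{1000}.\qquad\square$$

THEOREM 6.2. *Fix $p\ge1$ and put $a=\max\{0,1-2/p\}$. There are $\kappa_3,\kappa_4,\epsilon_0>0$, depending only on $p$, such that the following holds for the KKT task when $\epsilon\le\epsilon_0$.*

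1. *If $K\ge\epsilon^{-3}$, Algorithm 3.2 with continuation uses at most $\kappa_4K\epsilon^{-a}$ linearizations.*
2. *Every deterministic algorithm needs at least $\kappa_3K\epsilon^{-a}$ linearizations.*

*Proof.* The first part follows from Lemmas 3.1 and 3.4, because $\epsilon^{-2}\log\log(4K/\tau)=O(K)$.

For $p\ge3$, let $M$ be the largest multiple of $16$ with $c'M^{-p}>\epsilon$. Lemmas 4.1 and 5.5 give $N\ge c''KM^{p-2}/16$, which has the stated order.

For $p\le2$, let $\bar u$ be the average of $u$. Consider $\hat f(u)=\psi_b(\bar u)$, where
$$\psi_b(0)=0,\qquad\psi_b'(t)=\max\{-\tfrac14,t-b\},\qquad b\in\{\tfrac12,\tfrac34\}.$$
Both functions satisfy A.5, and they agree for $\|u\|<\frac14$. Since $\chi(u)\ge|\psi_b'(\bar u)|/4$, no output serves for both when $\epsilon<1/32$. A ball algorithm of radius $\frac14$ must therefore make a call, and Lemma 4.1 gives $N\ge K/64$. □

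THEOREM 6.3. *There are absolute constants $\kappa_5,\kappa_6,\kappa_7,\epsilon_0>0$ such that the following holds for the KKT task when $\epsilon\le\epsilon_0$.*

1. *If $K\ge\epsilon^{-3}$, descent steps with continuation use at most $\kappa_6K/\epsilon$ linearizations, for every $p$.*
2. *If $p\ge\kappa_7\epsilon^{-2}\log(1/\epsilon)$, every algorithm, deterministic or randomized, needs at least $\kappa_5K/\epsilon$ linearizations.*

*Proof.* Lemmas 3.1 and 3.3 give the first part. Lemmas 4.1 and 5.2 give $N\ge K(d-1)/(128\sqrt{2d})$ with $d$ of order $\epsilon^{-2}$. □

## 7. Conclusions.

For problems satisfying A.1–A.5 with $K$ large, we have determined the worst-case cost of optimization in units of simulation, up to constant factors, in the ranges covered by Theorems 6.1–6.3. Bounded retardation holds for a fixed modulus of strong convexity, and the bound grows only like the square root of the logarithm of the condition number. It also holds for nonconvex problems with at most two controls. It fails, although slowly, for convex problems with many controls, and it fails polynomially for deterministic algorithms on nonconvex problems with three or more controls. In each of these ranges, an algorithm that stays within Newton's region of convergence is optimal up to a constant among all all-at-once methods of the kind covered by the lower bound.

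We have not determined the randomized complexity of the KKT task for fixed $p\ge3$, the convex complexity for $p<\log_2(1/\bar\epsilon)$, or the complexity for small $K$. The lower bounds use the maximum norm for states and the fact that A.3 and A.4 are imposed only near the feasible set. Stronger global information about a state equation, or access to its internal structure, may permit faster algorithms.
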